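# Universal amplitude bounds for Slepian functions on the line and compressed sensing on finite unions of intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of sparse Slepian expansions from random point values when the observation set need not be an interval, so that no commuting differential operator is available. Let $\varphi_k$ be the Slepian functions of the band $[-c,c]$ and of an arbitrary measurable set $A\subset[-1,1]$, normalized in $L^2(A)$. At a point whose distance to the complement of $A$ is $\Delta>0$, we prove that $\varphi_k^2\le 4/\Delta$ whenever the concentration eigenvalue is at most $1/2$. We also prove that any $s$ of the numbers $\varphi_k^2$ add up to at most $C(s+\sqrt{sc})/\Delta$, with $C$ absolute.

Two recovery algorithms follow when $A$ is a union of $n$ intervals. Up to logarithmic factors, $n(s+\sqrt{sc})$ preconditioned samples give the Restricted Isometry Property, hence recovery by $\ell^1$ minimization. For one interval and this sampling law, that order cannot be improved. With a second sampling law, an iterative algorithm recovers all $s$-sparse expansions from $n^{2+\eta}s^{3+\eta}$ samples, again up to logarithmic factors, for any fixed $\eta>0$.

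*Key words:* Doubly orthogonal sequences, Slepian functions, functions of the second kind, compressed sensing, preconditioning, bandlimited extrapolation.

*MSC:* 94A12; 94A20; 42C05; 30D15

## 1 Introduction

Compressed sensing (CS) from point values succeeds when the basis functions are spread out with respect to the sampling measure. For Legendre polynomials, Bernstein's inequality shows that a single diagonal preconditioner achieves this for all degrees, which is the starting point of Rauhut and Ward [18].

Gosse [8] proposed the same program for Slepian's doubly orthogonal functions [19]. Here there is an additional reward: the recovered coefficients determine the signal outside the observation set too. The indexes which matter for this extrapolation are those with a small eigenvalue $\lambda_k$ [8, Remark 6]. Gosse also suggested extending the theory to finite unions of intervals [8, Remark 2], which is the situation of a record with gaps.

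The obstacle is the amplitude estimate. The reproducing kernel gives, on any observation set,
$$\varphi_k(x)^2\le \frac{c}{\pi\lambda_k}. \tag{1}$$
This bound grows with the bandwidth and blows up in the extrapolation range. The two guarantees of [8], based on (1) and on a Legendre expansion, ask for at least of the order of $cs$ and $c^2s$ samples. They give no saving when the number $N$ of basis functions is of order $c$. In a spherical setting, the same blow-up leads Valdez, Yuffa and Wakin [21] to set aside the poorly concentrated functions.

On one interval, finer bounds come from the commuting differential operator: see [3,17], and [16] for an application to least squares. Turning points of such equations are known to complicate preconditioning [5]. On general sets, much is known about the eigenvalues [11,12,15]. However, we know of no earlier improvement of (1) that holds on arbitrary sets, uniformly in $c$ and $k$.

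In this paper we prove such estimates for every measurable $A\subset[-1,1]$ and one frequency band. They hold at interior points of $A$, and their constants do not depend on $A$.

In §2, we attach to each Slepian function a Cauchy integral, its function of the second kind. This device comes from the theory of orthogonal polynomials. So do the use of its modulus as an envelope [7] and the Wronskian of Laguerre's method [14]. For the sine kernel on finitely many intervals, a related differential structure goes back to [10].

§3 contains the amplitude estimates. With $\Delta(x)=\operatorname{dist}(x,\mathbb R\setminus A)$, Theorem 1 gives
$$\sum_{k\in S}\varphi_k(x)^2\le C\,\frac{s+\sqrt{sc}}{\Delta(x)}\qquad\text{for every set $S$ of $s$ indexes.} \tag{2}$$
The term $\sqrt{sc}$ is absent if $\lambda_k\le\frac12$ on $S$. Theorem 2 describes where large values can occur. In each component of the interior of $A$ and at each scale, we remove neighborhoods of the endpoints and of one point independent of $k$. The remaining large values of $\varphi_k$ lie in two short intervals.

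In §4, $A$ is a union of $n$ intervals of arbitrary lengths and positions. Theorem 3 derives the Restricted Isometry Property (RIP) from (2). When only eigenvalues at most $\frac12$ are involved, the number of samples is linear in $s$ up to logarithms. Proposition 1 shows, for one interval, that the term $\sqrt{sc}$ is needed otherwise. Theorem 4 changes both the sampling law and the decoder. Its sample count is polynomial in $s$ and $n$ and, for fixed $A$ and $c\ge1$, polylogarithmic in $c$ and $N$.

Throughout, $C$ denotes an absolute constant, which may change from line to line. Subscripts indicate any other dependence.

## 2 Bergman's restriction operator and functions of the second kind

### 2.1 Doubly orthogonal sequences on a measurable set

Let $c>0$, and let $PW_c$ be the space of entire functions of exponential type at most $c$ which are square integrable on $\mathbb R$. We write $\mathcal P$ for the orthogonal projection onto it. Every $f\in PW_c$ satisfies
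$$|f(z)|\le\sqrt{c/\pi}\;\|f\|_{L^2(\mathbb R)}\,e^{c|\operatorname{Im}z|}. \tag{3}$$

Let $A\subset[-1,1]$ have positive measure, and denote its interior by $A^\circ$. The operator $f\mapsto\mathcal P(\chi_Af)$ on $PW_c$ has trace $c|A|/\pi$ and eigenvalues $1>\lambda_0\ge\lambda_1\ge\dots>0$. We choose any orthogonal basis of eigenfunctions $\varphi_k$ which are real on $\mathbb R$. They are orthogonal both on $A$ and on $\mathbb R\setminus A$, and we normalize them by
$$\int_A\varphi_k^2=1,\qquad\text{so that}\qquad \int_{\mathbb R\setminus A}\varphi_k^2=\frac{1-\lambda_k}{\lambda_k}. \tag{4}$$

### 2.2 The function of the second kind

Fix $k$ and write $\varphi=\varphi_k$, $\lambda=\lambda_k$. Let $v=1$ on $A$ and $v=\lambda/(1-\lambda)$ elsewhere. Put
$$g=\frac{\chi_A-\lambda}{1-\lambda}\,\varphi,\qquad d\nu=g\varphi\,dt,\qquad d\mu=v\varphi^2\,dt .$$
The eigenvalue equation says that $g$ is orthogonal to $PW_c$. Moreover, $g=\varphi$ on $A$, and $|g|=v|\varphi|$ everywhere. The signed measure $\nu$ equals $\mu$ on $A$ and $-\mu$ outside $A$. By (4),
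$$\mu(A)=\mu(\mathbb R\setminus A)=1,\qquad \|g\|_{L^2(\mathbb R)}^2=\frac1{1-\lambda}. \tag{5}$$

For real $x$, define
$$B(x)=\sup\Big\{|f(x)|^2:\ f\in PW_c,\ \int v|f|^2\le1\Big\}.$$
This is finite by (3), and it is enough to consider functions which are real on $\mathbb R$. By (4), $f=\sum_{j\le k}a_j\varphi_j$ satisfies $\int v|f|^2\le2\sum|a_j|^2$. Hence
$$\sum_{j\le k}\varphi_j(x)^2\le 2B(x). \tag{6}$$

Finally, we write $f^*(z)=\overline{f(\bar z)}$ and set
$$u(z)=\frac1{2\pi i}\int_{\mathbb R}\frac{g(t)}{t-z}\,dt,\qquad G=\varphi u,\qquad \operatorname{Im}z>0 .$$

**Lemma 1** *Let $z=x+iy$ with $y>0$. There hold:*

*(i) $G(z)=\frac1{2\pi i}\int\frac{d\nu(t)}{t-z}$. In particular, $|G(z)|\le 1/(\pi y)$ and $|G'(z)|\le1/(\pi y^2)$.*

*(ii) $u$ extends holomorphically to $(\mathbb C\setminus\mathbb R)\cup A^\circ$, where $\varphi=u+u^*$. The function $\rho=uu^*$ satisfies $\rho^*=\rho$ and*
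$$\rho(z)=G(z)-u(z)^2,\qquad \varphi^2\le4\rho\ \text{ on }A^\circ. \tag{7}$$

*(iii)*
$$|\varphi(x)|\,|u(z)|\le\frac1{2\pi}\int\frac{d\mu(t)}{|t-z|},\qquad B(x)\,|u(z)|^2\le\frac1{4\pi^2}\int\frac{d\mu(t)}{|t-z|^2}. \tag{8}$$

**Proof:** If $f\in PW_c$, then $t\mapsto(f(t)-f(z))/(t-z)$ also belongs to $PW_c$. Integrating it against $g$ gives
$$f(z)u(z)=\frac1{2\pi i}\int\frac{g(t)f(t)}{t-z}\,dt. \tag{9}$$
The choice $f=\varphi$ proves (i).

On $A^\circ$ the density $g=\varphi$ is analytic. Thus $u$ continues across $A^\circ$, and Plemelj's formula gives $2\operatorname{Re}u=\varphi$ there. Its continuation to the lower half-plane is $\varphi-u^*$. Consequently $\rho=u(\varphi-u)$, and $\rho=|u|^2$ on $A^\circ$. This proves (ii).

Now let $f\in PW_c$ be real on $\mathbb R$, with $f(x)\ne0$. In Hadamard's factorization centered at $x$, we group conjugate zeros. The exponential factors then have modulus one on the vertical line through $x$, so
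$$\Big|\frac{f(z)}{f(x)}\Big|=\prod_{\zeta\in\mathbb R}\frac{|z-\zeta|}{|x-\zeta|}\ \prod_{\operatorname{Im}\zeta>0}\frac{|z-\zeta|\,|z-\bar\zeta|}{|x-\zeta|^2}. \tag{10}$$
Here $\zeta$ runs over the zeros of $f$. Both products converge, and each factor of the first is at least $1$.

Multiplying $f(t)$ by $(t-\bar\zeta)/(t-\zeta)$ keeps it in $PW_c$ and preserves its modulus on $\mathbb R$. It changes the corresponding factor of the second product into $|z-\bar\zeta|^2/|x-\zeta|^2\ge1$. We do this for more and more zeros and apply (9) each time. In the limit,
$$|f(x)|\,|u(z)|\le\frac1{2\pi}\int\frac{v|\varphi f|}{|t-z|}\,dt .$$
Taking $f=\varphi$ gives the first part of (8). The Cauchy–Schwarz inequality gives the second. □

By (5), (7) and the Cauchy–Schwarz inequality,
$$|\rho(x+iy)|\le\frac1{\pi|y|}\Big(1+\frac1{4(1-\lambda)}\Big). \tag{11}$$
We shall also bound $\rho$ from its size on two vertical lines.

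**Lemma 2** *Let $[x_1,x_2]\subset A^\circ$ and $r_1,r_2>0$. Suppose that $|\rho(x_j+iy)|\le M(1+r_j^2/y^2)$ for $y>0$ and $j=1,2$. Then, for $x_1\le\operatorname{Re}z\le x_2$,*
$$|\rho(z)|\le M\,\Big|1+\frac{r_1}{z-x_1}\Big|^2\,\Big|1+\frac{r_2}{x_2-z}\Big|^2 .$$

**Proof:** The function $\rho$ is holomorphic near the closed strip, and it is bounded there by (11). Multiply it by
$$\Big(\frac{z-x_1}{z-x_1+r_1}\Big)^2\Big(\frac{x_2-z}{x_2-z+r_2}\Big)^2 .$$
Both factors have modulus at most $1$ in the strip. The $j$-th has modulus $y^2/(y^2+r_j^2)$ on the $j$-th line. Since $\rho^*=\rho$, the product is bounded by $M$ on the whole boundary, and the Phragmén–Lindelöf principle applies. □

## 3 Amplitude estimates without a differential equation

### 3.1 Pointwise bounds for all indexes

**Theorem 1** *Let $c>0$, let $A\subset[-1,1]$ be measurable, and let $x\in A^\circ$.*

*(a) For every $k$,*
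$$\varphi_k(x)^2\le\frac{1}{\pi\Delta(x)}\Big(8+\frac2{1-\lambda_k}\Big).$$
*In particular, $\varphi_k(x)^2\le4/\Delta(x)$ when $\lambda_k\le\frac12$.*

*(b) If $\lambda_k\ge\frac12$, then*
$$\varphi_k(x)^2\sum_{j\le k}\varphi_j(x)^2\le\frac{Cc}{\Delta(x)^2}.$$

*(c) The estimate (2) holds.*

**Proof:** Write $\Delta=\Delta(x)\le1$. The function $\log|\rho|$ is subharmonic in the disc $|z-x|<\Delta$, and the mean of $-\log|\sin\theta|$ is $\log2$. Average the logarithm of (11) over circles centered at $x$ whose radius tends to $\Delta$. This gives
$$\rho(x)\le\frac2{\pi\Delta}\Big(1+\frac1{4(1-\lambda)}\Big),$$
and (a) follows from (7).

For (b), assume $\lambda\ge\frac12$. The value of the trace forces $c\ge\pi/4$. Put $Q=c/\Delta^2$. We proceed in three steps.

*Step 1: the Wronskian $W=\varphi u'-\varphi'u$ satisfies*
$$|W(z)|\le CQ\qquad\text{for }|z-x|\le\Delta/2. \tag{12}$$

There is $x_0\in[-1,1]$ with $\varphi(x_0)^2\ge\frac12$. By (3), $|\varphi(z)/\varphi(x_0)|\le e^{c(1+|z-x_0|)}$. Jensen's formula then shows that $\varphi$ has at most $Ccr$ zeros in $|z|\le r$, for each $r\ge1$.

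The same growth bound and the classical lemma on logarithmic derivatives [20, §3.9, Lemma α] give
$$\Big|\frac{\varphi'}{\varphi}(z)-\sum_{|\zeta-x_0|\le4}\frac1{z-\zeta}\Big|\le Cc\qquad\text{for }|z-x_0|\le2,$$
where $\zeta$ runs over the zeros of $\varphi$. Hence the area mean of $|\varphi'/\varphi|$ over the disc $|z-x|<\Delta$ is at most $Cc/\Delta$.

We have $W=G'-2G\varphi'/\varphi$ and $W^*=-W$. By Lemma 1(i), throughout this disc,
$$|W(z)|\le\frac1{|\operatorname{Im}z|^2}+\frac1{|\operatorname{Im}z|}\Big|\frac{\varphi'}{\varphi}(z)\Big| .$$
By Hölder's inequality with exponents $3/2$ and $3$, the area mean of $|W|^{1/3}$ is at most $CQ^{1/3}$. Since $|W|^{1/3}$ is subharmonic, (12) follows.

Now put $F=\varphi(x)^2$ and $B=B(x)$. By (6), it suffices to prove $FB\le CQ$. Suppose instead that $FB\ge DQ$, where $D$ is a large absolute constant. Since $F\le2B$, we have $B^2\ge DQ/2$. Thus the height $Y=1/B$ is at most $\Delta/2$.

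*Step 2: there holds*
$$|\varphi(x+iy)|^2\ge F/2\qquad\text{for }0\le y\le Y. \tag{13}$$

Let $\zeta$ be a non-real zero of $\varphi$. The function $\varphi(t)/((t-\zeta)(t-\bar\zeta))$ belongs to $PW_c$. Its orthogonality to $g$ reads
$$\int_A\frac{d\mu(t)}{|t-\zeta|^2}=\int_{\mathbb R\setminus A}\frac{d\mu(t)}{|t-\zeta|^2}.$$
If $|\zeta-x|\le\Delta/2$, the right side is at most $4/\Delta^2$. Testing the definition of $B$ with $\varphi(t)/(t-\zeta)$ then gives $F/|x-\zeta|^2\le8B/\Delta^2$.

There are at most $Cc$ such zeros. By the count of Step 1, all the zeros with $|\zeta-x|>\Delta/2$ contribute at most $CQ$ to $\sum|x-\zeta|^{-2}$. Therefore, for $D$ large,
$$Y^2\sum_{\operatorname{Im}\zeta>0}\frac1{|x-\zeta|^2}\le\frac{CQ}{B^2}\Big(\frac BF+1\Big)\le\frac CD\le\frac14 .$$
Each factor of the second product in (10) is at least $1-y^2/|x-\zeta|^2$. Thus $|\varphi(x+iy)|\ge\frac34|\varphi(x)|$, which implies (13).

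*Step 3: the quotient $u/\varphi$ must decrease.*

Since $\varphi(x)=2\operatorname{Re}u(x)$, we have $|u/\varphi|\ge\frac12$ and $|G|\ge F/2$ at $x$. Let $y_1$ be the largest height in $[0,Y]$ such that $|G|\ge F/8$ on the whole segment from $x$ to $z_1=x+iy_1$. We claim that $|u/\varphi|\le\frac14$ at $z_1$.

If $y_1<Y$, then $|G(z_1)|=F/8$. The claim follows from (13), because $u/\varphi=G/\varphi^2$.

If $y_1=Y$, Lemma 1(i) and (5) give
$$\frac{2\pi}Y\operatorname{Re}G(z_1)=\int\frac{d\nu(t)}{|t-z_1|^2}\ge\int\frac{d\mu(t)}{|t-z_1|^2}-\frac2{\Delta^2}.$$
We insert this in (8) and use $BY=1$:
$$\Big|\frac u\varphi(z_1)\Big|=\frac{|u(z_1)|^2}{|G(z_1)|}\le\frac1{2\pi}+\frac4{\pi^2BF\Delta^2}\le\frac1{2\pi}+\frac CD\le\frac14 .$$
The claim is proved.

The logarithmic derivative of $u/\varphi$ is $W/G$. Integrating it along the segment and using (12), we obtain
$$\log2\le Y\,\frac{CQ}{F}\le\frac CD .$$
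This is false for $D$ large, so (b) holds.

For (c), the indexes with $\lambda_k\le\frac12$ contribute at most $4s/\Delta$. If $S'$ is the set of the other indexes of $S$, then (b) gives
$$\Big(\sum_{k\in S'}\varphi_k(x)^2\Big)^2\le2\sum_{k\in S'}\varphi_k(x)^2\sum_{j\le k}\varphi_j(x)^2\le\frac{Csc}{\Delta^2}.\qquad\square$$

**Remark 1** *Estimate (a) complements (1): it improves as $\lambda_k$ decreases, and $c$ does not appear in it. Estimate (b) gives $\varphi_k(x)^2\le C\sqrt c/\Delta(x)$ for the well concentrated functions. Neither depends on the structure of $A$ beyond the distance $\Delta(x)$.*

### 3.2 Location of the large values

The next lemma concerns a fixed index $k$, with the notation of §2.2. It says that a peak of $\varphi$ carries little mass, unless it is close to the boundary or to every point of its component where $B$ is large.

**Lemma 3** *For each $0<\alpha<\frac12$ there is $\Gamma>64$, depending only on $\alpha$, with the following property. Let $x,x'$ lie in the same component of $A^\circ$, and let $r,R>0$ satisfy*
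$$\Delta(x)\ge R,\qquad|x-x'|\ge R,\qquad B(x')\ge\frac1{2R},\qquad\varphi(x)^2\ge\Gamma^2r^{\alpha-1}R^{-\alpha}.$$
*Then $\mu([x-y,x+y])\le\Gamma(y/R)^\alpha$ for all $y\ge r$.*

**Proof:** We first note an elementary estimate. Suppose a positive measure $\sigma$ satisfies $\sigma([x-y,x+y])\le H(y/r)^\alpha$ for $y\ge r$. Splitting at $|t-x|=r$ and integrating by parts gives
$$\int\frac{d\sigma(t)}{|t-x-iy|}\le\frac Hr\Big(2+\frac ry\Big)\qquad\text{for all }y>0. \tag{14}$$

If the lemma is false, there is a sequence of counterexamples with $\Gamma\to\infty$. All the data, including $A$, $c$ and $k$, may vary along it. By reflection we may assume $x'<x$.

*Rescaling.* Let $r'$ be the largest $y$ for which $\mu([x-y,x+y])=\Gamma(y/R)^\alpha$, and call this mass $\kappa$. Then $r'>r$. Since $\kappa\le2$, we have $\tilde R:=R/r'\to\infty$. Moreover,
$$\varphi(x)^2\ge\Gamma^2(r')^{\alpha-1}R^{-\alpha}=\Gamma\kappa/r'. \tag{15}$$

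Let $\tilde\mu,\tilde\nu$ be the images of $\mu/\kappa,\nu/\kappa$ under $t\mapsto(t-x)/r'$. They coincide on $(-\tilde R,\tilde R)$, and
$$\tilde\mu([-1,1])=1,\qquad\tilde\mu([-y,y])\le y^\alpha\quad(y\ge1). \tag{16}$$
Let $\tilde G,\tilde\rho,\tilde u^2$ be the functions $G,\rho,u^2$ evaluated at $x+r'z$ and multiplied by $r'/\kappa$. Then $\tilde G$ is the Cauchy integral of $\tilde\nu$.

*Uniform bounds.* From (7), (8), (14) and (15),
$$|\tilde u(iy)|^2\le C\,\Gamma^{-1}(1+y^{-2}),\qquad|\tilde\rho(iy)|\le C(1+y^{-2}). \tag{17}$$
On the line through $x'$, Lemma 1 gives
$$|\rho(x'+iy)|\le\frac1{\pi y}+\frac R{\pi^2y^2}\le\frac1R\Big(1+\frac{R^2}{y^2}\Big).$$
Since $r'/(\kappa R)=\tilde R^{\alpha-1}/\Gamma\le1$, we get $|\tilde\rho|\le1+\tilde R^2/y^2$ on the rescaled line, whose abscissa is at most $-\tilde R$. Lemma 2 now yields
$$|\tilde\rho(z)|\le C\,|1-1/z|^2\qquad\text{for }-\tilde R/2\le\operatorname{Re}z\le0. \tag{18}$$

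*Passage to the limit.* Along a subsequence, $\tilde\mu$ converges vaguely to a positive measure $\mu_\infty$. By (16), this measure is non-zero and obeys the same growth bound. That bound also controls the tails of the Cauchy integrals. Hence $\tilde G$ converges, locally uniformly in $\operatorname{Im}z>0$, to the Cauchy integral $G_\infty$ of $\mu_\infty$.

By (18), we may also assume that $\tilde\rho$ converges in $\operatorname{Re}z<0$ to a holomorphic function $\rho_\infty=\rho_\infty^*$.

The functions $\tilde u^2=\tilde G-\tilde\rho$ are uniformly bounded on the half-disc $|z-2i|\le1$, $\operatorname{Re}z\le0$. By (17), they tend to zero uniformly on its diameter. The two-constants theorem shows that they tend to zero inside it. Therefore $G_\infty=\rho_\infty$ in the second quadrant.

It follows that $h=\operatorname{Re}G_\infty$ extends, by even reflection, to a positive harmonic function on $\mathbb C\setminus[0,\infty)$. Harnack's inequality for $h(z^2)$ in the upper half-plane gives
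$$\liminf_{y\to\infty}\ y^{1/2}h(iy)>0.$$
On the other hand, (14) with $r=y$ gives $h(iy)\le Cy^{\alpha-1}$ for $y\ge1$. This is a contradiction, because $\alpha<\frac12$. □

**Theorem 2** *Let $c>0$, let $A\subset[-1,1]$ be measurable, let $I$ be a component of $A^\circ$, and let $R>0$. There is a point $x_{I,R}\in I$ such that, for all $k\ge0$, $\tau\ge1$ and $1<q<2$, the set*
$$E=\Big\{x\in I:\ \Delta(x)\ge R,\quad|x-x_{I,R}|\ge R,\quad\varphi_k(x)^2\ge\frac\tau R\Big\}$$
*is contained in two intervals of length $C_qR\tau^{-q}$.*

**Proof:** Let $j$ be the least index such that $\varphi_j^2\ge1/R$ at some point of $I$, and let $x_{I,R}$ be such a point. If there is no such index, choose any point of $I$. In that case, or if $k<j$, the set $E$ is empty. For $k\ge j$, (6) gives $B(x_{I,R})\ge1/(2R)$.

Take $\alpha=1-1/q$ and the corresponding $\Gamma$ from Lemma 3. Put $\Lambda=\tau/R$ and $r=R(\Gamma^2/\tau)^q$, so that $\Lambda=\Gamma^2r^{\alpha-1}R^{-\alpha}$. For $x\in E$, Lemma 3 and (14) give
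$$\int\frac{d\mu(t)}{|t-x-iy|}\le\frac\Lambda\Gamma\Big(2+\frac ry\Big).$$
By (7) and the first part of (8), it follows that
$$|\rho(x+iy)|\le\frac\Lambda\Gamma\Big(1+\frac{r^2}{y^2}\Big).$$

Suppose that $x_1<x<x_2$ are three points of $E$ with $x-x_1\ge r$ and $x_2-x\ge r$. Lemma 2 gives
$$\varphi(x)^2\le4\rho(x)\le64\Lambda/\Gamma<\Lambda,$$
which is impossible. So every point of the compact set $E$ lies within $r$ of $\min E$ or of $\max E$. □

## 4 Preconditioning and sparse recovery on a finite union of intervals

### 4.1 Preliminaries

The restricted isometry constant $\delta_s$ of a matrix $\Psi$ is the supremum of $|\,\|\Psi a\|_2^2-1|$ over unit vectors $a$ with at most $s$ non-zero entries. Let $\sigma_s(a)_{\ell^1}$ be the $\ell^1$ distance from $a$ to the $s$-sparse vectors.

We use the following theorem of Candès [6]. If $\delta_{2s}\le\frac13$ and $y=\Psi a+e$ with $\|e\|_2\le\varepsilon$, then any
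$$a^*\in\arg\min\{\|z\|_1:\ \|\Psi z-y\|_2\le\varepsilon\}$$
satisfies
$$\|a^*-a\|_2\le C\Big(\frac{\sigma_s(a)_{\ell^1}}{\sqrt s}+\varepsilon\Big). \tag{19}$$

We also use the following case of [4, Theorem 1.1]. Let $V_1,\dots,V_m$ be independent copies of a random vector $V\in\mathbb C^{N'}$ with $\|V\|_\infty\le1$. Let $M'\ge2$, and let $T$ be a set of vectors $z$ with $\|z\|_1^2\le M'$ and $\mathbb E|\langle z,V\rangle|^2\le1$. If $m\ge CM'\log(eN')\log^2M'$, then with probability at least $1-2e^{-m/(CM')}$,
$$\sup_{z\in T}\Big|\frac1m\sum_{i=1}^m|\langle z,V_i\rangle|^2-\mathbb E|\langle z,V\rangle|^2\Big|\le\frac14 . \tag{20}$$

Estimate (2) controls $s$ entries together, and is much stronger than $s$ times the bound for one entry. The next lemma keeps this gain. It borrows the flattening device of [1].

**Lemma 4** *Let $1\le s\le N$ and $0<\gamma<\frac12$. Let $X\in\mathbb R^N$ be a random vector such that $\mathbb EXX^T=\mathrm{Id}$ and $\sum_{k\in S}X_k^2\le M$ whenever $\#S\le s$. Let $\Psi$ have $m$ independent rows distributed as $X^T/\sqrt m$. If $m\ge CM\log^4(mN/\gamma)$, then $\delta_s\le\frac13$ with probability at least $1-\gamma$.*

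**Proof:** The hypotheses imply $s\le M\le m$. Write $X=X'+X''$, where $X''$ keeps the $s$ entries of largest modulus. Then $\|X'\|_\infty\le\sqrt{M/s}$ and $\|X''\|_2\le\sqrt M$.

Let $U$ be the unitary Fourier matrix multiplied on the right by a diagonal of independent random signs. Put $\theta^2=4MN^{-1}\log(48mN/\gamma)$. By Hoeffding's inequality, the event $\|UX''\|_\infty>\theta$ has probability at most
$$4Ne^{-N\theta^2/(4M)}=\frac{\gamma}{12m}.$$
By Fubini's theorem we can fix the signs so that this bound remains true. Call the event exceptional.

Let $V=(\sqrt{s/M}\,X',\ UX''/\theta)\in\mathbb C^{2N}$ outside the exceptional event, and $V=0$ on it. To an $s$-sparse unit vector $a$, associate $z=(\sqrt{M/s}\,a,\ \theta Ua)$. Then
$$\|V\|_\infty\le1,\qquad \|z\|_1^2\le(\sqrt M+\theta\sqrt N)^2\le CM\log(mN/\gamma).$$
Outside the exceptional event, $\langle z,V\rangle=\langle a,X\rangle$. Since $\langle a,X\rangle^2\le M\le m$, we have $\frac{23}{24}\le\mathbb E|\langle z,V\rangle|^2\le1$.

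With probability at least $1-\gamma/12$, no row is exceptional. The hypothesis on $m$ makes (20) hold with probability at least $1-\gamma/2$. When both occur, $\delta_s\le\frac14+\frac1{24}<\frac13$. □

### 4.2 A diagonal preconditioner which gives the RIP

From now on, $A\subset[-1,1]$ is a union of $n$ disjoint open intervals. We work with $\varphi_0,\dots,\varphi_{N-1}$ and put
$$L=2+c+N+\log(1/\lambda_{N-1}),\qquad\ell=\log L .$$

**Remark 2** *For fixed $A$ and $c\ge1$, one has $\ell\le C_A\log(c+N)$. Indeed, let $(x_0-h,x_0+h)\subset A$, $\beta=\min(1,c/N)$ and $\xi=\beta(t-x_0)$. The functions $P(\sin\xi)\sin\xi/\xi$ with $\deg P<N$ form an $N$-dimensional subspace of $PW_c$. With $\sigma=\sin\beta h$, the inequalities of Chebyshev and Nikolskii give*
$$\max_{[-1,1]}|P|\le(2/\sigma)^{N-1}N(2\sigma)^{-1/2}\|P\|_{L^2(-\sigma,\sigma)}.$$
*The min–max principle then yields $\lambda_{N-1}\ge(\beta h/C)^{2N}$.*

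A crude estimate is enough near the endpoints.

**Lemma 5** *On each component $I$ of $A$, one has $\sum_{k<N}\varphi_k^2\le C_0L^2/|I|$, with $C_0$ absolute.*

**Proof:** Let $f=\sum_{k<N}a_k\varphi_k$ with $\|a\|_2=1$. By (3) and (4), $|f|\le e^{3L}$ on $|z|=2$. Its Taylor polynomial $P$ of degree $D=\lceil5L\rceil$ therefore satisfies $|f-P|\le1$ on $[-1,1]$. In particular, $\|P\|_{L^2(I)}\le1+\sqrt2$.

Nikolskii's inequality $\sup_IP^2\le(D+1)^2\|P\|^2_{L^2(I)}/|I|$ gives $\sup_If^2\le C_0L^2/|I|$. It remains to maximize over $a$. □

Given a positive weight $w$ on $A$ with integral $Z$, we draw $t_1,\dots,t_m$ independently with density $w/Z$ and set
$$X(t)=\sqrt{Z/w(t)}\,\big(\varphi_k(t)\big)_{k<N},\qquad\Psi_{ik}=X_k(t_i)/\sqrt m. \tag{21}$$
Then $\mathbb EXX^T=\mathrm{Id}$. The vector $\Psi a$ consists of the preconditioned samples of $\sum a_k\varphi_k$.

Our first weight is
$$w_1(x)=\frac1{\max(\Delta(x),\,|I|/L^2)},\qquad x\in I .$$
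Its integral is $Z_1=n(4\ell+2-2\log2)$, which lies between $4n\ell$ and $5n\ell$.

**Theorem 3** *Let $A\subset[-1,1]$ be a union of $n$ disjoint open intervals. Let $c>0$, $1\le s\le N$ and $0<\gamma<\frac12$. Build $\Psi$ from (21) with the weight $w_1$, and suppose that*
$$\frac m{\log^4(mN/\gamma)}\ge C\,n\ell\,\big(s+\sqrt{sc}\big). \tag{22}$$
*Then $\delta_{2s}\le\frac13$ with probability at least $1-\gamma$. On this event, (19) holds for all $a\in\mathbb R^N$, and every $s$-sparse vector is recovered exactly from exact data.*

*If only the columns with $\lambda_k\le\frac12$ are kept, the same holds without the term $\sqrt{sc}$ in (22).*

**Proof:** Use Theorem 1 where $\Delta(x)\ge|I|/L^2$, and Lemma 5 elsewhere. Any $\min(2s,N)$ of the numbers $X_k(x)^2$ then add up to at most $Cn\ell(s+\sqrt{sc})$. For the restricted set of columns, Theorem 1(a) gives the bound $Cn\ell s$. Lemma 4 concludes the proof. □

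**Remark 3** *Exact recovery of the coefficients determines the signal on the whole line. So Theorem 3 justifies the extrapolation proposed in [8, Remark 6], also for records with gaps. With noisy data, the error in $L^2(\mathbb R)$ is at most $\lambda_{N-1}^{-1/2}$ times the right side of (19).*

### 4.3 The term $\sqrt{sc}$ cannot be removed

**Proposition 1** *Let $A=(-1,1)$, $c\ge400$, $3\le s\le c/16$ and $N\ge s$.*

*(i) There holds $\sum_{k<s}\varphi_k^2\ge\sqrt{sc}/16$ on a set $E\subset[-\frac12,\frac12]$ of measure at least $C^{-1}\sqrt{s/c}$.*

*(ii) Suppose that the density $w/Z$ lies between $\beta$ and $2\beta$ on $[-\frac12,\frac12]$. If the matrix (21) satisfies $\delta_s\le\frac12$ with probability at least $\frac34$, then $m\beta\ge C^{-1}\sqrt{sc}$.*

The hypothesis on the density covers $w_1$, as well as the uniform and Chebyshev laws of [8]. It forces $\beta\le1$. Of course, $m\ge s$ is necessary in any case.

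**Proof:** Let $\chi_k$ be the increasing eigenvalues of $-\frac d{dt}(1-t^2)\frac d{dt}+c^2t^2$. By [3, Proposition 2], $\chi_k\le2c(k+1)$ when $k\ge2$ and $c>\pi(k+1)/2$. Since $c^2\int_At^2\varphi_k^2\le\chi_k$, we obtain
$$\int_At^2\varphi_k^2\le\frac{2s}c\quad(k<s),\qquad\int_At^2\varphi_0^2\le\frac6c .$$

The integral of $\sum_{k<s}\varphi_k^2$ over $|t|\le2\sqrt{s/c}$ is therefore at least $s/2$. The points where this sum is below $\sqrt{sc}/16$ contribute at most $s/4$. By (2), the sum never exceeds $C\sqrt{sc}$ on that interval. This proves (i).

For (ii), consider the squared norm of the first column of $\Psi$. The samples with $|t_i|>10/\sqrt c$ contribute at most $0.06$ in expectation. Their contribution reaches $\frac12$ with probability at most $0.12$. Hence some sample satisfies $|t_i|\le10/\sqrt c$ with probability at least $0.63$. This gives $m\beta\ge\sqrt c/70$, which settles the case of bounded $s$.

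For $s$ above an absolute constant, all samples miss $E$ with probability at most $e^{-m\beta|E|}\le\frac12$. So, with positive probability, $\delta_s\le\frac12$ and some sample lies in $E$. The first $s$ entries of its row have squared norm at least $\sqrt{sc}/(32m\beta)$. That squared norm cannot exceed $1+\delta_s\le\frac32$, which proves (ii). □

### 4.4 Recovery with a polylogarithmic dependence on the bandwidth

To remove the power of $c$, we add sampling mass near the points of Theorem 2. For each component $I$, let $\mathcal R_I$ be the set of radii $2^{-j}|I|$, $j\ge1$, which are at least $|I|/L^2$. There are at most $3\ell$ of them. Put
$$w_2(x)=w_1(x)+\sum_{R\in\mathcal R_I}\frac1R\,\mathbf 1_{\{|x-x_{I,R}|<R\}},\qquad x\in I .$$
Its integral satisfies $4n\ell\le Z_2\le11n\ell$.

**Lemma 6** *With the weight $w_2$ in (21), one has $(\mathbb E|X_k|^p)^{1/p}\le C_p\sqrt{n\ell}$ for all $k<N$ and $2<p<4$.*

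**Proof:** Fix $q$ with $p/2<q<2$, and let $\tau>2\max(1,C_0)$. Suppose that $x\in I$ and $\varphi_k(x)^2\ge\tau w_2(x)$. By the definition of $w_1$ and Lemma 5,
$$2/|I|\le w_2(x)<L^2/(2|I|).$$
So there is $R\in\mathcal R_I$ with $w_2(x)<1/R\le2w_2(x)$. The definition of $w_2$ then forces
$$\Delta(x)\ge R,\qquad|x-x_{I,R}|\ge R,\qquad\varphi_k(x)^2\ge\frac\tau{2R}.$$
By Theorem 2, the points associated with a given pair $(I,R)$ have $w_2$-mass at most $C_q\tau^{-q}$. There are at most $3n\ell\le Z_2$ pairs. Hence
$$\mathbb P(X_k^2\ge\tau Z_2)\le C_q\tau^{-q},$$
and integration in $\tau$ gives the result. □

These moment bounds allow rare large entries, so we replace averages by medians of block averages. Median-of-means estimation is surveyed in [13]. Iterated coordinatewise medians appear in sparse Fourier algorithms such as [9].

Take $m=bJ$. Split $\Psi$ and the data $y$ into $J$ blocks $\Psi_j$, $y_j$ of $b$ rows each. Let $H_s$ keep $s$ entries of largest modulus and set the others to zero. Starting from $a^{(0)}=0$, define
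$$a^{(r+1)}=H_s\Big(a^{(r)}+\operatorname*{median}_{1\le j\le J}\ J\,\Psi_j^T\big(y_j-\Psi_ja^{(r)}\big)\Big), \tag{23}$$
where the median is taken in each coordinate. Given $\Psi$, one iteration costs $O(mN)$ operations.

**Theorem 4** *Let $A\subset[-1,1]$ be a union of $n$ disjoint open intervals. Let $c>0$, $1\le s\le N$, $0<\gamma<\frac12$ and $\eta>0$. Build $\Psi$ from (21) with the weight $w_2$ and $m=bJ$, where*
$$b\ge C_\eta\,(sn\ell)^{2+\eta},\qquad J\ge C\big(s\ell+\log(1/\gamma)\big).$$
*With probability at least $1-\gamma$, the following holds. For every $s$-sparse $a\in\mathbb R^N$ and all data $y=\Psi a+e$ with $\|e\|_2\le\varepsilon$,*
$$\|a^{(r)}-a\|_2\le2^{-r}\|a\|_2+72\sqrt s\,\varepsilon\qquad(r\ge0).$$

**Proof:** Choose $p\in(2,4)$ with $p/(p-2)=2+\eta$. The matrices $Q_j=J\Psi_j^T\Psi_j$ are independent, and each is an average of $b$ independent copies of $XX^T$.

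Let $h$ be a $2s$-sparse unit vector, and let $k<N$. The variable $\langle h,X\rangle X_k$ has mean $h_k$. By Lemma 6, its $L^{p/2}$ norm is at most $C_p\sqrt s\,n\ell$.

The von Bahr–Esseen inequality [2] states that $\mathbb E|\sum\xi_i|^{\varsigma}\le2\sum\mathbb E|\xi_i|^{\varsigma}$ for independent centered variables and $1\le\varsigma\le2$. With $\varsigma=p/2$, it gives
$$\|(Q_jh)_k-h_k\|_{L^{p/2}}\le C_p\sqrt s\,n\ell\;b^{-(1-2/p)}.$$
Call block $j$ bad for $(h,k)$ if
$$|(Q_jh)_k-h_k|>\frac1{5\sqrt s}\qquad\text{or}\qquad(Q_j)_{kk}>32 .$$
By Markov's inequality and the choice of $b$, this has probability at most $\frac1{16}$.

Fix $k$ and the support of $h$. The bad event is then the union of one fixed event and of two half-spaces in at most $2s$ entries of $Q_j$. There are at most $N^{2s+1}$ choices of $k$ and of the support. So the family of all bad events has Vapnik–Chervonenkis dimension at most $Cs\log(eN)\le Cs\ell$.

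By the uniform law of large numbers [22], $C(d+\log(1/\gamma))$ independent trials suffice for a family of dimension $d$: with probability at least $1-\gamma$, all frequencies are within $\frac18$ of the probabilities. On this event, for every $(h,k)$, at most a quarter of the blocks are bad.

Now let $h=a-a^{(r)}$, which is $2s$-sparse. We use the preceding property for $h/\|h\|_2$, or for any sparse unit vector if $h=0$. Split $e$ into blocks $e_j$. At least $\frac78$ of them satisfy $J\|e_j\|_2^2\le8\varepsilon^2$. If such a block is not bad, then
$$|J(\Psi_j^Te_j)_k|\le\sqrt{(Q_j)_{kk}}\,\sqrt J\,\|e_j\|_2\le16\varepsilon .$$
Thus, for each $k$, at least $\frac58$ of the numbers entering the median in (23) are within
$$\theta=\frac{\|h\|_2}{5\sqrt s}+16\varepsilon$$
of $h_k$. The argument $z$ of $H_s$ in (23) consequently satisfies $\|z-a\|_\infty\le\theta$.

On the $s$ retained indexes the error is at most $\theta$. If an index $k$ in the support of $a$ is discarded, some index outside that support is retained. Then $|z_k|\le\theta$, so $|a_k|\le2\theta$. Altogether,
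$$\|a^{(r+1)}-a\|_2\le\sqrt{5s}\,\theta\le\tfrac12\|a^{(r)}-a\|_2+36\sqrt s\,\varepsilon,$$
and the theorem follows by induction. □

## 5 Conclusion and outlook

On the line, and for one frequency band, the amplitude estimates needed for CS do not depend on the commuting differential operator. They follow from the fact that zeros of a bandlimited function can be divided out without leaving $PW_c$. They hold at interior points of any measurable subset of $[-1,1]$.

On finite unions of intervals, they give the RIP and recovery by $\ell^1$ minimization from $n(s+\sqrt{sc})$ samples, up to logarithms. They also give a second algorithm in which the bandwidth enters only through logarithms. In both results the geometry of the gaps enters only through $n$ and $\ell$.

Several questions remain. We do not claim that the powers of $n$, the logarithmic factors, or the exponent of $s$ in Theorem 4 are optimal. Lemma 3 is proved by compactness, so the constants $C_q$ and $C_\eta$ are not explicit, and the endpoint $q=2$ of Theorem 2 is not reached. Finally, identity (9) is not available for several frequency bands or in higher dimension, and these cases are not covered here.
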